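# Partial Momentum Fusion for Cross-silo Federated Learning: Optimal Rates along the Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is widely used in federated learning (FL), yet its non-convex guarantees are generally no better than those of minibatch SGD. In this work, we revisit the double momentum method DOMO of Xu and Huang, whose main theorem bounds the squared gradient norm averaged over training. We show that fusing only a fraction of the server momentum improves this quantity polynomially. Let $L$ be the smoothness constant, and let $\ell\le L$ bound the negative curvature and the initial gradient. With constant hyper-parameters, DOMO replaces $L$ by $L^{2/3}\ell^{1/3}$ in both terms of the best known rate. With a momentum cooldown, it attains a three-term rate whose leading term depends on $\sqrt{L\ell}$. We prove that this rate is optimal up to an absolute constant among all server optimizers, and that its leading term is optimal among all algorithms.

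## 1 Introduction

In cross-silo FL, $K$ clients train a shared model without pooling their data. Because communication is slow, each client takes $P$ local steps in each of $R$ rounds (McMahan et al. 2017). Momentum can be kept on the clients (Yu, Jin, and Yang 2019) or on the server (Hsu, Qi, and Brown 2019).

Xu and Huang (2022) keep both buffers and *fuse* the server buffer into the clients' starting point. Their Theorem 1 concerns

$$\mathcal A=\frac1{RP}\sum_{r=0}^{R-1}\sum_{p=0}^{P-1}\mathbb E\|\nabla f(\bar x_{r,p})\|^2,$$

where $\bar x_{r,p}$ is the average local model. It gives $\mathcal A=O((KPR)^{-1/2})$ when $R\gtrsim(KP)^3$. Later work obtained, for the trajectory average of related methods, the rate

$$\frac{L\Delta}R+\sqrt{\frac{L\Delta\sigma^2}{KPR}},\tag{1}$$

where $\Delta$ is the initial gap and $\sigma^2$ the gradient variance (Yang, Fang, and Liu 2021; Cheng et al. 2024). To our knowledge, (1) is the best available bound of this kind without further similarity assumptions. Minibatch SGD also attains it. This leaves open **whether momentum fusion can reduce $\mathcal A$**, and **how small $\mathcal A$ can be made**.

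We answer both questions in terms of any $\ell\in(0,L]$ such that

$$f+\tfrac\ell2\|\cdot\|^2\text{ is convex},\qquad\|\nabla f(x_0)\|^2\le2\ell\Delta.\tag{2}$$

The choice $\ell=L$ is always valid, so (2) excludes no problem. Put $\Lambda=L^{2/3}\ell^{1/3}$ and

$$\mathcal E=\frac{\Lambda\Delta}R+\Big(\frac{\Lambda\Delta}R\Big)^{3/5}\Big(\frac{\sigma^2}{KP}\Big)^{2/5}+\sqrt{\frac{\sqrt{L\ell}\,\Delta\sigma^2}{KPR}}.\tag{3}$$

Our contributions are the following.

- With constant hyper-parameters, unmodified DOMO attains (1) with $\Lambda$ in place of $L$ (Theorem 1).
- With a momentum cooldown, it attains $\min\{\ell\Delta,\mathcal E\}$, both for $\mathcal A$ and for the final server model (Theorem 2).
- No server optimizer does better, even if it is nonlinear, adaptive and randomized (Theorem 3). The bounds match with no logarithmic gap.

The gain over (1) is $(L/\ell)^{1/3}$ at low noise and $(L/\ell)^{1/4}$ for large $R$. For $\ell=L$ we recover (1), whose noise term is known to be optimal (Arjevani et al. 2023).

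## 2 Background and Related Work

The objective is $f=\frac1K\sum_kf^{(k)}$ on $\mathbb R^d$, with $f_*=\inf f$ and $f(x_0)-f_*\le\Delta$.

**Basic notations:**

- Round, local step and client: $r$, $p$, $k$. Local learning rate: $\eta$. Local momentum constant: $\mu_l\in[0,1)$.
- Local weights: $w_p=\sum_{i=0}^{P-1-p}\mu_l^i$ and $W=\sum_{p<P}w_p\le P/(1-\mu_l)$.
- Curvature ratio and noise per round: $\kappa=L/\ell$ and $s^2=\sigma^2/(KP)$.
- Drift: $\delta=\eta LW$ and $b^2=\delta^2(G^2+\sigma^2/P)$, with $G$ from Assumption 3.
- $\mathbb E_r$ conditions on the start of round $r$, and $\lesssim$ hides absolute constants.

**Momentum-based.** Our server recursion is a form of quasi-hyperbolic momentum (Ma and Yarats 2019). Related FL methods are studied by Sun et al. (2024) and Kim, Kim, and Han (2024). We control client drift by a small local and a large server learning rate, following Karimireddy et al. (2020).

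**Weak Convexity.** Allen-Zhu (2018) finds *one* $\varepsilon$-stationary point with $\tilde O((L\Delta+\sigma^2)/\varepsilon^2+\ell\Delta\sigma^2/\varepsilon^4)$ stochastic gradients. For that goal, his noise term is smaller than ours. His result does not control the other iterates, and Theorem 3 shows that no method has that noise term along its trajectory.

**Other.** Under Hessian similarity, long local trajectories reduce communication (Luo et al. 2025; Tovmasyan et al. 2026). We do not use this mechanism.

**Borrowed Techniques.** Our lower models are estimate sequences (Nesterov 2004). The damping effect of a gradient correction is explained by Shi et al. (2022). Kim and Fessler (2021) decrease momentum to make a final gradient small, and the random switching time follows Ghadimi and Lan (2013). The lower bound uses gated and quadratic chains (Nesterov 2004; Carmon et al. 2020, 2021) and randomly withheld gradients (Arjevani et al. 2023). We add a family of hidden convex walls, which produces the exponents $1/3$ and $3/5$.

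## 3 DOMO with Partial Momentum Fusion

**Algorithm 1** (DOMO with a normalized server buffer). Set $m_0=0$. For $r=0,\dots,R-1$:

1. **Server:** send the fused model $y_r=x_r-\hat\beta_rm_r$.
2. **Client $k$:** set $x^{(k)}_{r,0}=y_r$ and $m^{(k)}_{r,0}=0$. For $p<P$, compute
$$m^{(k)}_{r,p+1}=\mu_lm^{(k)}_{r,p}+\nabla F^{(k)}(x^{(k)}_{r,p},\xi^{(k)}_{r,p}),\qquad x^{(k)}_{r,p+1}=x^{(k)}_{r,p}-\eta m^{(k)}_{r,p+1}.$$
Send $\frac1W\sum_{p<P}m^{(k)}_{r,p+1}$.
3. **Server:** average the messages into $\hat g_r$, and set
$$m_{r+1}=(1-\theta_r)m_r+\theta_r\hat g_r,\qquad x_{r+1}=x_r-\hat\alpha_rm_{r+1}.$$

The output is $x_R$.

With constant parameters, this is Xu and Huang's Algorithm 1 (Option I, local buffer reset), with $\mu_s=1-\theta$, $\alpha=\hat\alpha\theta/(\eta W)$ and $\beta=\hat\beta\theta/(\eta W)$. Its communication cost is that of FedAvg. We do not treat their variant that averages the local buffers.

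**Motivation.** Their theorem takes $\beta=\alpha\mu_s/(1-\mu_s)$, which we call *full fusion*. Substitution gives $y_{r+1}=y_r-\hat\alpha\hat g_r$, so server momentum cancels out of every local model. With less fusion, the buffer carries the model quickly through flat regions. The fused fraction damps oscillations in steep directions.

**Partial Fusion.** Fix a sufficiently small absolute constant $c>0$. Given an acceleration factor $n_r\ge1$, let

$$\lambda_r=\frac{cn_r^2}L,\quad\omega_r=\frac c{n_r},\quad\hat\beta_r=(1-\theta_r)\omega_r\lambda_r,\quad\hat\alpha_r=\omega_r\lambda_r-\hat\beta_{r+1}+\lambda_{r+1}\theta_{r+1}.\tag{4}$$

For constant parameters, this is the fraction $\omega/(1+\omega)$ of full fusion. We require

$$1\le n_r\le\sqrt\kappa,\quad0<\theta_r\le\frac{c^2}{n_r},\quad\Big(1-\frac{\theta_r}8\Big)n_r\le n_{r+1}\le n_r,\quad\delta^2\le\frac{c^2}{n_0}.\tag{5}$$

**Momentum Cooldown.** For a target $\varepsilon^2\le\ell\Delta$, put $S^2=s^2+\varepsilon^2$ and

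$$n_0=\min\Big\{\sqrt\kappa,\Big(\frac{\kappa S^2}{\varepsilon^2}\Big)^{1/3}\Big\},\qquad\vartheta(n)=\min\Big\{\frac{c^2}n,\frac{\varepsilon^2}{s^2}\sqrt{\frac n{n_0}}\Big\},\qquad T_0=\Big\lceil\frac\Delta{\lambda_0\vartheta(n_0)\varepsilon^2}\Big\rceil.$$

Draw $\tau$ uniformly from $\{0,\dots,T_0-1\}$, independently of the samples. Keep $n_r=n_0$ for $r\le\tau$, and set $n_{r+1}=\max\{1,(1-\theta_r/8)n_r\}$ for $r\ge\tau$. Let $\tau'$ be the first $r\ge\tau$ with $n_r=1$. Use $\theta_r=\vartheta(n_r)$ for $r<\tau'$, and $\theta_r=c^2/R$ afterwards.

## 4 Convergence Analysis

We use the three assumptions of Xu and Huang. Proofs are in the appendices.

**Assumption 1** (Smoothness). Every $\nabla f^{(k)}$ is $L$-Lipschitz.

**Assumption 2** (Unbiased Gradient and Bounded Variance). Samples are independent across clients and steps. The vector $\nabla F^{(k)}(x,\xi)$ has mean $\nabla f^{(k)}(x)$ and variance at most $\sigma^2$.

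**Assumption 3** (Bounded Heterogeneity). For all $x$, $\frac1K\sum_k\|\nabla f^{(k)}(x)-\nabla f(x)\|^2\le G^2$.

Write $g_r=\nabla f(y_r)$ and $\chi_r=\ell\lambda_r$.

**Lemma 1** (Updating Rule). *The sequence $v_r=y_r+\lambda_r\theta_rm_r$ satisfies $v_0=x_0$ and $v_{r+1}=y_r-\omega_r\lambda_r\theta_r\hat g_r$.*

**Lemma 2** (Divergence Bound). *Let $\delta^2\le1/8$ and $B_r=8\delta^2\|g_r\|^2+8b^2$. Then*

$$\frac{L^2}K\sum_k\mathbb E_r\|x^{(k)}_{r,p}-y_r\|^2\le B_r,\qquad\|\mathbb E_r\hat g_r-g_r\|^2\le B_r,\qquad\mathbb E_r\|\hat g_r-g_r\|^2\le2B_r+4s^2.$$

The central step compares the server buffer with the slope of a lower model of $f$. By (2),

$$T_y(x)=f(y)+\langle\nabla f(y),x-y\rangle-\tfrac\ell2\|x-y\|^2\le f(x).$$

Define $\Phi_0=T_{x_0}$ and $\Phi_{r+1}=(1-\frac{\theta_r}2)\Phi_r+\frac{\theta_r}2T_{y_r}$. Let

$$D_r=f(v_r)-\Phi_r(v_r)\ge0,\quad e_r=\nabla\Phi_r(v_r),\quad a_r=m_r-e_r,\quad V_r=\frac{D_r}{\lambda_r}+\|a_r\|^2+\|e_r\|^2.$$

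**Lemma 3** (Inconsistency Bound). *Under (4) and (5), for an absolute constant $C$,*

$$\mathbb E_rV_{r+1}\le V_r-\frac{\theta_r}4\Big(\frac{D_r}{\lambda_r}+\|a_r\|^2+\omega_r\|g_r\|^2\Big)+C\theta_r(\omega_r+\chi_r)\|m_r\|^2+C\theta_r(b^2+\theta_rs^2).$$

**Source of the Improvement.** A descent argument charges the gradients against the whole gap $\Delta$. Lemma 3 charges them against only a fraction of order $\omega+\chi\asymp1/n+n^2/\kappa$. This fraction is smallest at $n\asymp\kappa^{1/3}$.

Let $\mathcal A_{\rm loc}$ be the average of $\mathbb E\|\nabla f(x^{(k)}_{r,p})\|^2$ over $r,p,k$. Both upper bounds below also hold for $\mathcal A_{\rm loc}$.

**Theorem 1** (Constant Hyper-parameters). *Suppose Assumptions 1–3 and (2) hold. For constant $n,\theta$ satisfying (5), Algorithm 1 with (4) gives*

$$\mathcal A\lesssim\Big(\frac L{n^2}+n\ell\Big)\frac\Delta{\theta R}+n\theta s^2+nb^2.$$

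*In particular, take $n=\kappa^{1/3}$ and $n\theta=\min\{c^2,\sqrt{\Lambda\Delta/(Rs^2)}\}$. If $\eta$ is small enough that the last term is dominated, then*

$$\mathcal A\lesssim\frac{\Lambda\Delta}R+\sqrt{\frac{\Lambda\Delta\sigma^2}{KPR}}.$$

**Theorem 2** (Momentum Cooldown). *Suppose Assumptions 1–3 and (2) hold. Let $\varepsilon^2=\min\{\ell\Delta,A\mathcal E\}$ for a sufficiently large absolute constant $A$. Choose $\eta$ so that $n_0\delta^2\le c^2$ and $n_0b^2\le\varepsilon^2$. Use the cooldown schedule if $A\mathcal E\le\ell\Delta$, and $\hat\alpha_r=\hat\beta_r=0$ otherwise. Then*

$$\mathcal A+\mathbb E\|\nabla f(x_R)\|^2\lesssim\min\{\ell\Delta,\mathcal E\}.$$

A *server optimizer* is any randomized rule that, in each round, chooses one point $y_r$ from all past information and receives $KP$ stochastic gradients there. Algorithm 1 is such a rule if $P=1$ or $\eta=0$, and Theorems 1 and 2 cover both cases. As in Arjevani et al. (2023), a stochastic gradient may be any random vector satisfying Assumption 2.

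**Theorem 3** (Lower Bound). *Let $0<\ell\le L$, $\Delta,\sigma>0$ and $K,P,R\ge1$. In a sufficiently large dimension, every server optimizer has an instance satisfying (2) and Assumptions 1–3, with $G=0$, on which*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(y_r)\|^2\gtrsim\min\{\ell\Delta,\mathcal E\}.$$

On identical clients, any FL algorithm can be simulated by $KPR$ sequential queries. Apply Theorem 3 with $(1,1,KPR)$ in place of $(K,P,R)$. The last term of (3) is unchanged, so that term is optimal for $\mathcal A_{\rm loc}$ among **all** algorithms. We claim optimality of the first two terms only among server optimizers.

**Complexity.** Theorem 1 gives linear speedup once $R\gtrsim KP\Lambda\Delta/\sigma^2$. This allows $P=O(R/K)$, compared with $P=O(R^{1/3}/K)$ in the original theorem, and lowers the threshold in (1) by the factor $\kappa^{1/3}$. The three terms of (3) dominate, in order, when $s^2/\varepsilon^2$ is below $1$, between $1$ and $\sqrt\kappa$, and above $\sqrt\kappa$.

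**Full Fusion Is Slower.** With full fusion and $P=1$, DOMO is minibatch SGD with some step $h$. Let $R\ge2$ and $\gamma^2=\min\{\ell\Delta,\Delta/(2hR)\}$. In the first coordinate, take a ramp of slope $-\gamma$ and length $\Delta/(2\gamma)$ that then flattens with curvature $L$. In the second, take $Lx^2/2$, started at zero, with additive noise of variance $\sigma^2$. This convex instance satisfies (2), and the iterates stay on the ramp. Hence

$$\mathbb E\|g_r\|^2=\gamma^2+L^2h^2s^2\sum_{j<r}(1-Lh)^{2j}.$$

Either $\gamma^2=\ell\Delta$, or $LhR\ge1/2$ and $\mathcal A\gtrsim\Delta/(hR)+Lhs^2$. Thus $\mathcal A\gtrsim\min\{\ell\Delta,\sqrt{L\Delta s^2/R}\}$ for every $h$, and a sharper analysis of full fusion could not give our rates.

## 5 Conclusion

Full fusion removes server momentum from DOMO's local trajectory, whereas partial fusion gives a polynomial gain when $\ell\ll L$. With a cooldown, DOMO is minimax optimal among server optimizers for the quantity in its original theorem. Our results are theoretical, and the schedules use the problem parameters. We leave open how much long local trajectories can improve the first two terms of (3).

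## References

- Allen-Zhu, Z. 2018. How to make the gradients small stochastically. arXiv:1801.02982.
- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020, 2021. Lower bounds for finding stationary points I, II. *Math. Program.*
- Cheng, Z.; Huang, X.; Wu, P.; and Yuan, K. 2024. Momentum benefits non-IID federated learning simply and provably. *ICLR*.
- Ghadimi, S.; and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Hsu, T.-M. H.; Qi, H.; and Brown, M. 2019. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335.
- Karimireddy, S. P.; et al. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
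- Kim, D.; and Fessler, J. 2021. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *JOTA*.
- Kim, G.; Kim, J.; and Han, B. 2024. Communication-efficient federated learning with accelerated client gradient. *CVPR*.
- Luo, R.; Stich, S.; Horváth, S.; and Takáč, M. 2025. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. *AISTATS*.
- Ma, J.; and Yarats, D. 2019. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*.
- McMahan, B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*.
- Shi, B.; Du, S.; Jordan, M.; and Su, W. 2022. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.*
- Sun, J.; et al. 2024. On the role of server momentum in federated learning. arXiv:2312.12670.
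- Tovmasyan, Z.; Hanzely, S.; Shulgin, E.; Richtárik, P.; and Stich, S. 2026. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.
- Xu, A.; and Huang, H. 2022. Coordinating momenta for cross-silo federated learning. *AAAI*. arXiv:2102.03970.
- Yang, H.; Fang, M.; and Liu, J. 2021. Achieving linear speedup with partial worker participation in non-IID federated learning. *ICLR*.
- Yu, H.; Jin, R.; and Yang, S. 2019. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*.

## A Proof of Theorem 1

We drop the index $r$ and write $+$ for $r+1$. Conditions (4) and (5) give

$$\omega,\chi\le c,\qquad\theta,\delta^2\le c\omega,\qquad L\omega^2\lambda\le1.\tag{6}$$

Constants $C$ do not depend on $c$ until $c$ is fixed in A.3.

Lemma 1 follows from (4):

$$v_+=y+\hat\beta m-(\hat\alpha+\hat\beta_+-\lambda_+\theta_+)m_+=y+\omega\lambda\big((1-\theta)m-m_+\big)=y-\omega\lambda\theta\hat g.$$

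### A.1 Divergence Bound (Lemma 2)

The weights decrease and satisfy $w_p+w_{P-1-p}\ge w_0$. Therefore $w_0\le2W/P$ and $\sum_pw_p^2\le2W^2/P$.

The displacement $x^{(k)}_p-y$ is $-\eta$ times a combination of earlier stochastic gradients, the $j$-th having a coefficient in $[0,w_j]$. Let $X=\max_p\frac{L^2}K\sum_k\mathbb E_r\|x^{(k)}_p-y\|^2$. Separate each gradient into its mean and its noise. Orthogonality of the noise terms, Jensen's inequality and Assumptions 1 and 3 give

$$X\le2\delta^2\Big(\frac{2\sigma^2}P+2(\|g\|^2+G^2)+2X\Big).$$

Since $\delta^2\le1/8$, we get $X\le B$.

Next, $\hat g=\frac1{KW}\sum_{k,p}w_p\nabla F^{(k)}(x_p^{(k)},\xi_p^{(k)})$. So $\hat g-g$ is the sum of two terms. One has mean zero and second moment at most $2s^2$. The other is a weighted average of $\nabla f^{(k)}(x_p^{(k)})-\nabla f^{(k)}(y)$, with second moment at most $X$. The remaining claims follow. ∎

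### A.2 Inconsistency Bound (Lemma 3)

The function $\psi=f-\Phi$ is nonnegative, convex and $2L$-smooth. Put $q=\nabla\psi(y)=g-e-\chi\theta m$. Convexity gives $\psi(y)\le D-\lambda\theta\langle q,m\rangle$.

Both $f-T_y$ and its gradient vanish at $y$. Hence $\psi_+(y)=(1-\theta/2)\psi(y)$ and $\nabla\psi_+(y)=(1-\theta/2)q$. By smoothness, Lemma 1 and (6),

$$D_+\le(1-\theta/2)\big(D-\lambda\theta\langle q,m+\omega\hat g\rangle\big)+\lambda\theta^2\|\hat g\|^2.$$

Let $Q=\|a\|^2+\|e\|^2$ and $Z=Q+\|g\|^2+\|\hat g\|^2$, and note that $\|m\|^2\le2Q$. We have $D_+\ge0$ and $\lambda_+\ge(1-\theta/4)\lambda$. Also $\frac{1-\theta/2}{1-\theta/4}\in[1-\theta/2,1-\theta/4]$. Therefore

$$\frac{D_+}{\lambda_+}\le\Big(1-\frac\theta4\Big)\frac D\lambda-\theta\langle g-e,m+\omega\hat g\rangle+C\theta^2Z.\tag{7}$$

Every lower model has Hessian $-\ell I$, so

$$e_+-e=\tfrac\theta2(g-e)+\chi\theta(m+\omega\hat g)-\tfrac12\chi\theta^2m.$$

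Also $m_+-m=\theta(g-e-a)+\theta(\hat g-g)$. Expanding $Q_+$ and using $a+e=m$,

$$\begin{aligned}Q_+-Q&\le2\langle a,m_+-m\rangle+2\langle e-a,e_+-e\rangle+C\theta^2Z\\&\le\theta\langle m,g-e\rangle-2\theta\|a\|^2+2\theta\langle a,\hat g-g\rangle+2\chi\theta\langle e-a,m+\omega\hat g\rangle+C\theta^2Z.\end{aligned}$$

When we add (7), the terms $\pm\theta\langle m,g-e\rangle$ cancel. Lemma 2 and Young's inequality bound the rest:

$$\begin{aligned}2\mathbb E_r\langle a,\hat g-g\rangle&\le\|a\|^2+B,\\-\mathbb E_r\langle g-e,\hat g\rangle&\le-\tfrac12\|g\|^2+C(Q+B),\\\mathbb E_r\langle e-a,m+\omega\hat g\rangle&\le CQ+C\omega(\|g\|^2+B),\\\mathbb E_rZ&\le C(Q+\|g\|^2+B+s^2).\end{aligned}$$

By (6), $B\le8c\omega\|g\|^2+8b^2$. Thus

$$\mathbb E_rV_+\le V-\frac{\theta D}{4\lambda}-\theta\|a\|^2-(\tfrac12-Cc)\theta\omega\|g\|^2+C\theta(\omega+\chi)Q+C\theta(b^2+\theta s^2).$$

Finally, $Q\le3\|a\|^2+2\|m\|^2$ and $\omega+\chi\le2c$. Taking $c$ small proves the lemma. ∎

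### A.3 Main Proof

Let $n,\theta$ be constant, and put $U=f(v)+\frac\lambda2\|m\|^2$. By (2), smoothness and (6),

$$f(v_+)\le f(v)-\lambda\theta\langle g,m+\omega\hat g\rangle+\tfrac12\lambda\theta^2(\|m\|^2+\|\hat g\|^2).$$

Adding the change of $\frac\lambda2\|m\|^2$ gives

$$\frac{U_+-U}{\lambda\theta}\le-\|m\|^2+\langle m,\hat g-g\rangle-\omega\langle g,\hat g\rangle+C\theta(\|m\|^2+\|\hat g\|^2).$$

By Lemma 2 and (6), for small $c$ the conditional mean of the right side is at most $-\frac14\|m\|^2+C(b^2+\theta s^2)$. We now fix $c$. Since $U_0=f(x_0)$ and $U\ge f_*$, for every $T$,

$$\sum_{r<T}\mathbb E\|m_r\|^2\lesssim\frac\Delta{\lambda\theta}+T(b^2+\theta s^2).\tag{8}$$

We have $V_0=2\|\nabla f(x_0)\|^2\le4\ell\Delta$ and $(\omega+\chi)/\lambda=L/n^3+\ell$. Summing Lemma 3 and inserting (8),

$$\sum_{r<T}\mathbb E\Big[\frac{D_r}\lambda+\|a_r\|^2+\omega\|g_r\|^2\Big]\lesssim\Big(\frac L{n^3}+\ell\Big)\frac\Delta\theta+T(b^2+\theta s^2).\tag{9}$$

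Smoothness, Jensen's inequality and Lemma 2 give

$$\mathcal A+\mathcal A_{\rm loc}\lesssim\frac1R\sum_{r<R}\mathbb E\|g_r\|^2+b^2.\tag{10}$$

Take $T=R$ in (9) and divide by $\omega R$ to obtain the first claim. For $n=\kappa^{1/3}$ we have $L/n^2=n\ell=\Lambda/n$, which gives the second. ∎

## B Proof of Theorem 2

If $A\mathcal E>\ell\Delta$, then $x_r=y_r=x_0$, and the claim follows from (2) and (10). Otherwise, we prove the following statement for any $n_0\in[\kappa^{1/3},\kappa^{1/2}]$ and $\varepsilon^2\le\ell\Delta$. Put

$$\mathcal C_0=n_0^2\ell\Delta+\frac{L\Delta S^2}{n_0\varepsilon^2}.$$

**Claim.** *If $R\varepsilon^2/\mathcal C_0$ exceeds a large absolute constant, then $\mathcal A$, $\mathcal A_{\rm loc}$ and $\mathbb E\|\nabla f(x_R)\|^2$ are $O(\varepsilon^2)$.*

Write $\bar\theta=\vartheta(n_0)$, so $1/\bar\theta\asymp n_0+s^2/\varepsilon^2$. The argument of the ceiling in $T_0$ is at least one. Using $L/n_0^2\le n_0\ell\le L/n_0$ and $\varepsilon^2\le\ell\Delta$, we obtain

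$$\frac{n_0\ell\Delta}{\bar\theta}+T_0\varepsilon^2+T_0n_0\bar\theta s^2+\frac{n_0\varepsilon^2}{\bar\theta}\lesssim\mathcal C_0.\tag{11}$$

**Sums over the schedule.** In each cooldown round except possibly the last, $\ln n_r$ drops by at least $\theta_r/8$. So the $\theta_r$ with $n_r$ in a given interval $[x,2x]$ sum to at most $7$. Summing over dyadic intervals, for $\tau\le r<\tau'$,

$$\begin{gathered}\sum\theta_r(\omega_r+\chi_r)\lesssim1,\qquad\sum\theta_r(b^2+\theta_rs^2)\lesssim n_0b^2+\varepsilon^2\lesssim\varepsilon^2,\\\sum n_r\lesssim\sum\theta_r\Big(n_r^2+\frac{s^2}{\varepsilon^2}\sqrt{n_0n_r}\Big)\lesssim\frac{n_0}{\bar\theta}.\end{gathered}\tag{12}$$

Hence $\tau'\lesssim\mathcal C_0/\varepsilon^2$ by (11), and so $\tau'\le R$. Likewise $T_0\le R$. The first two bounds in (12) extend to $\tau\le r<R$, because afterwards $\theta_r=c^2/R$ and $s^2\lesssim\mathcal C_0\le R\varepsilon^2$.

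**Constant phase.** The variables $g_r$ for $r<\tau$, and $V_\tau$, agree with those of the run with constant parameters $(n_0,\bar\theta)$. By (9) and (11),

$$\mathbb E\sum_{r<\tau}\|g_r\|^2\lesssim\mathcal C_0+T_0n_0b^2\lesssim R\varepsilon^2.$$

Since $V\le D/\lambda+3\|a\|^2+2\|m\|^2$ and $\tau$ is uniform, (8) and (9) also give

$$\mathbb EV_\tau\lesssim\frac\Delta{\lambda_0\bar\theta T_0}+b^2+\bar\theta s^2\lesssim\varepsilon^2.$$

**Cooldown.** Condition on $\tau$ and put $\bar V=\mathbb E[V_\tau\mid\tau]+\varepsilon^2$. Iterating Lemma 3 with $\|m\|^2\le2V$ and (12) gives

$$\mathbb E[V_r\mid\tau]\lesssim\bar V\qquad(\tau\le r\le R).\tag{13}$$

During the cooldown, the weights $n_r/\theta_r=\max\{n_r^2/c^2,(s^2/\varepsilon^2)\sqrt{n_0n_r}\}$ do not increase. Multiply Lemma 3 by them and sum. Since $V_r\ge0$,

$$\sum_{\tau\le r<\tau'}\mathbb E[\|g_r\|^2\mid\tau]\lesssim\bar V\Big(\frac{n_0}{\bar\theta}+\sum_{\tau\le r<\tau'}n_r\Big)\lesssim\frac{n_0\bar V}{\bar\theta}.$$

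By (11), the expectation of this is $O(\mathcal C_0)$.

**Final phase.** For $r\ge\tau'$ we have $\lambda_r=c/L$. The function $f-\Phi_r$ is nonnegative and $2L$-smooth, so $\|\nabla f(v_r)-e_r\|^2\le4LD_r\lesssim V_r$. Both $x_r$ and $y_r$ lie within $O(\|m_r\|/L)$ of $v_r$. Therefore $\|g_r\|^2+\|\nabla f(x_r)\|^2\lesssim V_r$. Together with (13) and (10), this proves the claim.

**Choice of parameters.** For the $n_0$ of Section 3, $\mathcal C_0\le2\mathcal C(\varepsilon)$, where

$$\mathcal C(\varepsilon)=\max\Big\{\Lambda\Delta\Big(\frac S\varepsilon\Big)^{4/3},\sqrt{L\ell}\,\Delta\frac{S^2}{\varepsilon^2}\Big\}.$$

Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the terms of (3). Since $\sqrt{L\ell}\le\Lambda$,

$$\frac{\mathcal C(\varepsilon)}{R\varepsilon^2}\asymp\frac{\mathcal E_1}{\varepsilon^2}+\Big(\frac{\mathcal E_2}{\varepsilon^2}\Big)^{5/3}+\Big(\frac{\mathcal E_3}{\varepsilon^2}\Big)^2.\tag{14}$$

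For $\varepsilon^2=A\mathcal E$ this is $O(1/A)$, so the claim applies. ∎

## C Proof of Theorem 3

Let $\varepsilon^2=c'\min\{\ell\Delta,\mathcal E\}$ for a small absolute constant $c'$, and let $S^2=s^2+\varepsilon^2$. By (14), $\mathcal C(\varepsilon)\gtrsim R\varepsilon^2$. We construct a chain of coordinates in which discovering each one costs about $S^2$ in cumulative squared gradient norm.

### C.1 The Hard Function

**Lemma 4.** *There is $F:\mathbb R^T\to\mathbb R$, with $S^2(T-1)\gtrsim\mathcal C(\varepsilon)$, such that:*

1. *$F$ is $L/2$-smooth, $F+\frac\ell2\|\cdot\|^2$ is convex, $F(0)-\inf F\le\Delta$, and $\|\nabla F(0)\|^2\le2\ell\Delta$.*
2. *$\langle\nabla F(u),u\rangle\ge-C_F$ for all $u$, for some finite $C_F>0$.*
3. *If $1\le J<T$ and $u$ is supported on the first $J$ coordinates, then $\|\nabla F(u)\|\ge4\varepsilon$, and $\nabla F(u)$ is supported on the first $J+2+\|\nabla F(u)\|^2/S^2$ coordinates.*

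*Proof.* Fix smooth nondecreasing functions $\Psi$ and $\Theta$. Let $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$. Let $0\le\Theta\le6$, with $\Theta'=1$ on $[-1,3]$ and $\Theta'=0$ outside $[-2,4]$.

Arrange the coordinates in consecutive blocks $1,\dots,M+1$. Block $i$ has an entry coordinate $t_i$ and an exit coordinate $t_i'$, which may be the same coordinate. The last block is a single coordinate. With $t_0'=2$, define

$$F_0=H+\sum_{i=1}^MY(\text{block }i),\qquad H=\sum_{i=1}^{M+1}\Big[\tfrac12(-t_i)_+^2-\Psi(t'_{i-1})\Theta(t_i)\Big].$$

The first $M$ blocks all have one of the following two types.

- **Walls.** The coordinates are $(t,u_1,\dots,u_\nu)$, with $t'=t$ and $\nu=\lfloor(\kappa\varepsilon/S)^{2/3}\rfloor\ge0$. Set
$$Y=\kappa\sum_{j=1}^\nu\Big(\frac{t-j/\nu}{\sqrt\nu}-u_j\Big)_+^2.$$
- **Springs.** The coordinates are $(t,u_1,\dots,u_\nu,t')$, with $\nu=\lfloor\sqrt\kappa\rfloor$. Writing $u_0=t/\sqrt\nu$ and $u_{\nu+1}=t'/\sqrt\nu$, set
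$$Y=\kappa\sum_{j=0}^\nu(u_j-u_{j+1})^2.$$

*Property 1.* In both cases $Y$ is convex, nonnegative and $8\kappa$-smooth, and $Y(0)=0$. The function $H$ is $O(1)$-smooth. Also $\|\nabla F_0(0)\|=1$ and $F_0(0)-\inf F_0\le6(M+1)$. Set

$$F(u)=\frac{64\varepsilon^2}\mu F_0\Big(\frac{\mu u}{8\varepsilon}\Big),\qquad\mu=\frac\ell{C_1},\qquad M=\Big\lfloor\frac{\ell\Delta}{C_2\varepsilon^2}\Big\rfloor.$$

This multiplies gradients by $8\varepsilon$ and curvatures by $\mu$. Choose $C_1$ large, then $C_2$ large, then $c'$ small. Property 1 follows, and $M\ge1$. Use the type with the larger $\nu$. Then

$$S^2(T-1)\ge S^2M(\nu+1)\gtrsim S^2\frac{\ell\Delta}{\varepsilon^2}\max\{(\kappa\varepsilon/S)^{2/3},\sqrt\kappa\}=\mathcal C(\varepsilon).$$

*Property 2.* Convexity gives $\langle\nabla Y(u),u\rangle\ge0$. Each partial derivative of $H$ is nonpositive. It is bounded when its coordinate lies in $[0,4]$, and zero when that coordinate exceeds $4$. Hence $\langle\nabla H(u),u\rangle$ is bounded below.

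*Property 3, gradient norm.* We work with $F_0$. Since the last coordinate is zero, there is a first block with $t'<2$. The gate $\Psi$ preceding it equals $1$.

If $t\le3$, then $\partial_tH\le-1$. Move the entry and exit at speed $1$, and each $u_j$ at speed $1/\sqrt\nu$. This leaves $Y$ unchanged, so the directional derivative of $F_0$ is at most $-1$.

If $t>3$, the block is a spring block. Keep $t$ fixed, move $t'$ at speed $1$, and move $u_j$ at speed $j/((\nu+1)\sqrt\nu)$. The directional derivative is at most $-2\kappa(t-t')/(\nu(\nu+1))\le-1$.

Both directions have norm at most $2$. Thus $\|\nabla F_0\|\ge1/2$ and $\|\nabla F\|\ge4\varepsilon$.

*Property 3, support.* For springs, the gradient is supported on the first $J+1$ coordinates.

For walls, consider the block containing coordinate $J$. Each $u_j$ of this block after position $J$ is zero, and the corresponding partial derivative of $F$ has magnitude $16\varepsilon\kappa(t-j/\nu)_+/\sqrt\nu$. The nonzero ones directly follow position $J$. All but the last have magnitude at least $16\varepsilon\kappa\nu^{-3/2}\ge S$, so there are at most $1+\|\nabla F\|^2/S^2$ of them.

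Beyond this block, only the next entry can have a nonzero derivative. That requires $t>1$, in which case all remaining walls of the block have already been counted. ∎

### C.2 Hiding the Coordinates

For an injection $\pi:\{1,\dots,T\}\to\{1,\dots,d\}$ and $z\in\mathbb R^d$, write $u=(z_{\pi(i)})_{i\le T}$. Let $x_0=0$, and give every client the function

$$f(z)=F(u)+\tfrac L4(\|z\|-\rho)_+^2,\qquad\rho=C_F/\varepsilon.$$

It satisfies (2) and Assumptions 1 and 3, and its initial gap is at most $\Delta$. With $h=\frac L2(\|z\|-\rho)_+$, property 2 gives

$$\|\nabla f(z)\|^2\ge\|\nabla F(u)\|^2+h^2-2h\varepsilon.\tag{15}$$

Hence there is $\rho'$, independent of $d$ and $\pi$, such that $\|\nabla f(z)\|^2\ge8R\varepsilon^2$ whenever $\|z\|>\rho'$.

Let $q=1/(16KPR)$, and choose $\zeta>0$ with $L^2\zeta^2T\le\min\{\varepsilon^2,q\sigma^2/2\}$. Obtain $\tilde u$ from $u$ by zeroing all entries of magnitude at most $\zeta$, and put $\gamma=\|\nabla F(\tilde u)\|$. By (15), $\|\nabla f(z)\|\ge\gamma-2\varepsilon$. Thus

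$$\gamma\ge4\varepsilon\quad\Longrightarrow\quad\|\nabla f(z)\|\ge\gamma/2.\tag{16}$$

The oracle returns the exact gradient of the radial term, plus the following vector placed in the coordinates $\pi$:

$$\frac\xi p\nabla F(\tilde u)+\frac{\xi'}q\big(\nabla F(u)-\nabla F(\tilde u)\big),\qquad p=\min\{1,2\gamma^2/\sigma^2\}.$$

Here $\xi$ and $\xi'$ are independent Bernoulli variables with means $p$ and $q$, and the first term is zero if $p=0$. The oracle is unbiased, and each term has variance at most $\sigma^2/2$. So Assumption 2 holds.

Finally, take $d>T$ so large that $RT\rho'^2/(\zeta^2(d-T))\le1/16$.

### C.3 Main Proof

Draw $\pi$ uniformly at random. Suppose, for a contradiction, that

$$\mathbb E\sum_{r<R}\|\nabla f(y_r)\|^2<\min\{R\varepsilon^2,\ S^2(T-1)/112\}.\tag{17}$$

Define a counter with $J_0=1$. If some $\xi$ in round $r$ equals $1$, let $J_{r+1}$ be the larger of $J_r$ and the last index in the support of $\nabla F(\tilde u)$. Otherwise let $J_{r+1}=J_r$.

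Call $y_r$ *uninformed* if $|(y_r)_{\pi(i)}|\le\zeta$ for all $i>J_r$. Call round $r$ *regular* if $y_r$ is uninformed and all its $\xi'$ are zero. We bound three events.

**A large query.** By (17) and Markov's inequality, some query has norm above $\rho'$ with probability at most $1/8$.

**A first irregular round with a query of norm at most $\rho'$.** Consider an auxiliary run with the same random numbers, in which $\tilde u_i$ is set to zero for $i>J_r$ and the $\xi'$ term is omitted. The two runs agree up to and including the query of the first irregular round.

In the auxiliary run, the history before round $r$ uses $\pi$ only through $\pi(1),\dots,\pi(J_r)$. Given these entries and that history, each remaining entry is uniform on the unused coordinates. A query of norm at most $\rho'$ has at most $\rho'^2/\zeta^2$ entries of magnitude above $\zeta$. By a union bound, the event has probability at most

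$$\frac{RT\rho'^2}{\zeta^2(d-T)}+KPRq\le\frac18.$$

**The counter reaches $T$.** Call round $r$ *live* if all earlier rounds were regular, $y_r$ is uninformed, and $J_r<T$. This is determined before the samples of round $r$ are drawn. In a live round, $\gamma\ge4\varepsilon$. By Lemma 4 and (16), the conditional expected increase of the counter is at most

$$\min\Big\{1,\frac{2\gamma^2}{s^2}\Big\}\Big(2+\frac{\gamma^2}{S^2}\Big)\le\frac{7\gamma^2}{S^2}\le\frac{28\|\nabla f(y_r)\|^2}{S^2}.$$

Here we used $1\le\gamma^2/\varepsilon^2$ and $\min\{1/\varepsilon^2,2/s^2\}\le3/S^2$. By (17) and Markov's inequality, the increases in live rounds total $T-1$ with probability at most $1/4$.

With probability at least $1/2$, none of the three events occurs. Then every round is live, and (16) gives $\|\nabla f(y_r)\|^2\ge4\varepsilon^2$ for all $r$. The expected sum is therefore at least $2R\varepsilon^2$, contradicting (17).

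So (17) fails, and it must also fail for some fixed $\pi$. Since $S^2(T-1)\gtrsim\mathcal C(\varepsilon)\gtrsim R\varepsilon^2$, the theorem follows. ∎

## D Extension to Arbitrary Initialization

The leading term does not need the bound on $\nabla f(x_0)$ in (2). The claim in Appendix B uses that bound only through $V_0\lesssim\ell\Delta$.

Take $n_0=\sqrt\kappa$ and start from the lower model $\Phi_0(x)=f_*-\frac\ell2\|x-x_0\|^2$. Then $e_0=0$ and $V_0\le\Delta/\lambda_0=\ell\Delta/c$, so the claim still holds, with $\mathcal C_0\lesssim L\Delta+\sqrt{L\ell}\,\Delta s^2/\varepsilon^2$. Consequently, under Assumptions 1–3 and convexity of $f+\frac\ell2\|\cdot\|^2$ alone,

$$\mathcal A+\mathbb E\|\nabla f(x_R)\|^2\lesssim\frac{L\Delta}R+\sqrt{\frac{\sqrt{L\ell}\,\Delta\sigma^2}{KPR}}.$$

Here $\varepsilon^2$ is a large constant times the right side, $R$ is large enough that $\varepsilon^2\le\ell\Delta$, and $\eta$ is chosen as in Theorem 2.
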